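# Dropping the Stability Assumption: Optimal Jacobian-Free Rates for Root-Finding Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In root-finding bilevel optimization (RF-BO), one seeks a zero of a residual that depends on the solution of a lower-level problem. Li, Xuan and Carbone solve it by two-time-scale stochastic approximation. For $a\in(1/2,1)$ they obtain mean-square rates $O(T^{-a})$ under strong convexity and $O(T^{-(1-a)})$ under the Polyak–Łojasiewicz (PL) condition. Both rates require a strongly attracting upper-level root, as do the known $O(1/T)$ bounds for such recursions. We remove this requirement.

Under an error bound on the residual, we attain the minimax $L^p$ error $O(T^{-(1-1/p)})$, which is $O(1/T)$ in mean square when $p=2$. The result allows PL lower levels, arbitrary closed convex constraints, non-unique roots, and Markovian noise with only $p\in(1,2]$ moments. We also determine what instability costs, in terms of an index $\chi$. If $\chi<1$, a single-loop method attains the rate with a dimension-free constant. If $\chi\ge1$, no Jacobian-free method has a dimension-free rate. If $\chi>1$, the best constant is exponential in the upper-level dimension, even for methods that are given exact Jacobians.

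## 1 Introduction

Many tuning and equilibrium tasks couple an equation to a minimization problem. Li, Xuan and Carbone [1] call this class RF-BO:

$$
\text{find }\alpha\text{ with }H(\alpha):=h(\alpha,\theta^*(\alpha))=0,\qquad \theta^*(\alpha)\in\arg\min_\theta R(\alpha,\theta).
$$

They observe that minimizing $\|H\|^2$ multiplies Jacobian noise by the residual. They therefore use two-time-scale stochastic approximation (TTSA), which moves $\alpha$ along $-h$ and never estimates a Jacobian. Besides the two rates above, they give almost sure convergence of a clipped variant under heavy-tailed noise, without a rate.

**The stability requirement.** Moving along $-h$ helps only if this direction leads to the root. The analysis in [1, Appendix B] assumes

$$
H(\alpha^*)=0,\qquad \langle H(\alpha),\alpha-\alpha^*\rangle\ge\rho\|\alpha-\alpha^*\|^2\quad\text{for all feasible }\alpha. \tag{S}
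$$

This excludes undamped rotation, repelling roots and multiple roots. The squared-residual formulation has no such directional restriction, so it is natural to ask whether avoiding Jacobians forces one to assume (S).

**Approach: a moving anchor.** We pull $\alpha$ towards a running average of its own past. This uses one extra vector and no extra sample. The average approximately follows a regularized field, whose roots can attract even when the roots of $H$ repel.

We make three contributions. **First**, we prove that the anchored recursion attains the minimax rate with a dimension-free constant on a class of problems that may be unstable (Theorem 5.6). Under (S) the anchor can be dropped. The recursion of [1] then has PL rate $O(T^{-a})$ for every $a\le1$, and attains the optimal heavy-tailed rate without clipping. **Second**, we attain the same rate with no directional condition at all, at a cost exponential in the upper-level dimension $d$ only (Theorem 5.7). **Third**, we prove that the rate, the range of the first theorem, and the exponential cost in the second are all unimprovable (Theorem 5.8).

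**Table 1.** Squared-error rates for noise with finite variance. SC means strongly convex. The row [6, 7] measures the residual and assumes no error bound.

| Work | Upper level | Lower level | Constraints | Noise | Rate |
|---|---|---|---|---|---|
| [1] | (S) | SC; PL | convex | martingale in the proofs | $T^{-a}$; $T^{-(1-a)}$ |
| [3] | contractive | contractive | none | martingale | $T^{-1}$ |
| [5] | contractive | contractive | polyhedra | Markov, bounded | $T^{-1}\log^2T$ a.s. |
| [6, 7] | non-expansive | contractive | convex | martingale | $T^{-1/4+o(1)}$; $T^{-1/2+o(1)}$ with Jacobians |
| Theorem 5.6 | error bound, may repel | PL | convex | Markov, $p>1$ moments | $T^{-1}$ |
| Theorem 5.7 | error bound only | PL | convex | Markov, $p>1$ moments | $e^{O(d)}T^{-1}$ |

## 2 Related Work

For nonlinear TTSA with strongly monotone levels, Doan proved the rate $O(T^{-2/3})$, and later $O(1/T)$ for a variant that averages the samples [2]. Chandak [3] proved $O(1/T)$ for the unmodified, unconstrained recursion. Markovian noise is treated in [4], and together with polyhedral constraints by Singh, Borkar and Moulines [5]. The latter work also gives pathwise rates and allows boundary equilibria with nonzero drift, neither of which we consider. Chandak [6] and Sarkar and Aggarwal [7] allow a non-expansive slow map. In all of these results the slow ODE converges. For a single time scale, unclipped rates under infinite variance appear in [8, 9].

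For single-level problems, Hsieh et al. [10] combine a Minty condition with an error bound. They obtain the mean-square rate $O(T^{-1/3})$, and $O(1/T)$ for affine fields. The weak Minty condition is due to Diakonikolas, Daskalakis and Jordan [11]. Alacaoglu, Kim and Wright [12], building on [13], handle weak Minty parameters below the reciprocal Lipschitz constant by nested resolvent computations. Fan, Li and Chen [14] conjectured that this range is the limit for first-order methods. Theorem 5.8 confirms this in the sense of dimension-free query complexity.

Several of our tools are borrowed. The anchor is the device of smoothed gradient descent–ascent [15], known in control as a washout filter. The resolvent inequality behind it comes from [12, 13]. Our auxiliary sequence is a projected version of the averaged-noise sequence of [3, 16]. We use a Moreau envelope as in [17], the Poisson decomposition of [18], and standard arguments for PL functions and residuals [19, 20, 21]. Algorithm 2 refines a grid in the spirit of [22]. In Theorem 5.8, part 1 is the classical argument for mean estimation [23], part 2 is essentially the transpose-free lower bound of Dereziński, Epperly and Meyer [24], and part 3 adapts the hidden-direction idea of Singer and Vondrák [25].

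## 3 RF-BO: Formulation and Anchored Dynamics

### 3.1 Problem Formulation

Let $\mathcal A\subset\mathbb R^d$ and $\Theta\subset\mathbb R^{d'}$ be nonempty, closed and convex. They may be unbounded. We write $\Pi$ for Euclidean projections, $N_{\mathcal A}$ and $N_\Theta$ for normal cones, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. For $z=(\alpha,\theta)\in\mathcal A\times\Theta$, put

$$
F=(h,\nabla_\theta R),\qquad S(\alpha)=\arg\min_\Theta R(\alpha,\cdot),\qquad \Delta(\alpha,\theta)=R(\alpha,\theta)-\inf_\Theta R(\alpha,\cdot).
$$

We require $h(\alpha,\cdot)$ to take a single value $H(\alpha)$ on $S(\alpha)$. This is automatic when the minimizer is unique, as in [1]. The root set is $\mathcal A^*=\{\alpha\in\mathcal A:H(\alpha)=0\}$. The error is

$$
\mathcal E(z)=\operatorname{dist}(\alpha,\mathcal A^*)+\operatorname{dist}(\theta,S(\alpha)).
$$

Let $\mathcal Z^*=\{z:\mathcal E(z)=0\}$. The initial point $z_0$ is deterministic, and $\mathcal E_0=\mathcal E(z_0)$.

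### 3.2 Jacobian-Free Update Rules

A query at $z_t$ returns an estimate $G_t=(G_t^\alpha,G_t^\theta)$ of $F(z_t)$. A method is *Jacobian-free* if it uses no other information about the instance.

> **Algorithm 1: Anchored TTSA**
>
> **Input:** $z_0$, step sizes $\eta_t,\gamma_t$, and constants $\nu,c_\omega\ge0$. Set $\omega_0=\alpha_0$.
>
> For $t=0,1,\dots$, query $z_t$ and update:
> 1. **Lower level:** $\theta_{t+1}=\Pi_\Theta[\theta_t-\eta_tG_t^\theta]$.
> 2. **Upper level:** $\alpha_{t+1}=\Pi_{\mathcal A}[\alpha_t-\gamma_t(G_t^\alpha+\nu(\alpha_t-\omega_t))]$.
> 3. **Anchor:** $\omega_{t+1}=\omega_t+c_\omega\gamma_t(\alpha_t-\omega_t)$.

The choice $\nu=c_\omega=0$ gives the unclipped recursion of [1].

Our second method uses only the size of the residual,

$$
\operatorname{res}(z)=\|h(z)\|+\|\theta-\Pi_\Theta[\theta-\nabla_\theta R(z)]\|.
$$

Let $\operatorname{res}_n(z)$ be the same expression with $F(z)$ replaced by the mean of $n$ consecutive answers at $z$.

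> **Algorithm 2: Residual search**
>
> **Input:** $z^0=z_0$, a constant $A$, a finite subset $\mathcal N$ of the unit ball of $\mathbb R^d$, and an integer $n_0$.
>
> For $k=0,1,\dots$, set $n=2^kn_0$ and perform:
> 1. **Radius:** $\varrho=A\operatorname{res}_n(z^k)$.
> 2. **Candidates:** for each $x\in\mathcal N$, set $\alpha_x=\Pi_{\mathcal A}[\alpha^k+\varrho x]$. Obtain $\theta_x$ by $n$ lower-level steps from $\theta^k$, with $\alpha$ frozen at $\alpha_x$.
> 3. **Selection:** let $z^{k+1}$ minimize $\operatorname{res}_n(z_x)$ over the candidates $z_x=(\alpha_x,\theta_x)$.

### 3.3 Analysis: How the Anchor Restores Stability

For fixed $\omega$, the upper level sees the field $H(\alpha)+\nu(\alpha-\omega)$. If $\nu$ exceeds the repulsion of $H$, this field is strongly monotone and $\alpha$ approaches its equilibrium $J(\omega)$. The anchor then moves along $J(\omega)-\omega$, which points towards the root set provided $\nu$ is not too large. With the constants defined in Section 5, the two requirements are $\nu>\ell$ and $\beta\nu<1$. They are compatible exactly when $\beta\ell<1$.

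## 4 Applications of the Framework

The following examples use the constants $\rho,\ell,\beta$ of Section 5.1.

**Bilinear games.** Let $R=\frac12\|\theta-\alpha\|^2$ and $h=B\theta-b$, where $B\ne0$ is skew-symmetric and $b\in\operatorname{range}B$. The slow ODE preserves the distance to every root, so (S) fails. Our assumptions hold with $\ell=\beta=0$ and $\rho=s_{\min}(B)$, the least nonzero singular value.

**Redundant constraints.** Let $R=f(\theta)+\langle\alpha,B\theta-b\rangle$ and $h=b-B\theta$. Here $f$ is strongly convex and $L_f$-smooth, $B\neq0$, and $b\in\operatorname{range}B$. Cocoercivity of $\nabla f$ gives

$$
\langle H(\alpha)-H(\alpha'),\alpha-\alpha'\rangle\ge\|B^\top(\alpha-\alpha')\|^2/L_f.
$$

The roots form a translate of $\ker B^\top$, and we may take $\ell=\beta=0$ and $\rho=s_{\min}(B)^2/L_f$. The full row rank assumed in [3] is not needed.

**Scalar tuning.** The temperatures and penalty weights in [1] have $d=1$, so the dimension factor of Algorithm 2 is a constant. Its guarantee holds even if the sign of the response to $\alpha$ is unknown or changes across the domain.

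## 5 Theoretical Analysis

We first compare our conditions with (S), then state two convergence theorems and the lower bounds. The proofs are in Appendix B.

### 5.1 Assumptions

**Assumption 5.1 (Smoothness and geometry).** Each $R(\alpha,\cdot)$ is continuously differentiable near $\Theta$ and bounded below on $\Theta$. The maps $h$ and $\nabla_\theta R$ are $L$-Lipschitz for the distance $\|\alpha-\alpha'\|+\|\theta-\theta'\|$. For some $\mu\in(0,L]$,

$$
\|g\|^2\ge2\mu\,\Delta(\alpha,\theta)\qquad\text{for all }g\in\nabla_\theta R(\alpha,\theta)+N_\Theta(\theta). \tag{1}
$$

Strong convexity implies (1) on every $\Theta$. For $\Theta=\mathbb R^{d'}$, it is the PL condition of [1]. On a domain with boundary, the normal cone cannot be omitted. For example, $R=\frac12(\theta_2-\sin\theta_1)^2$ satisfies the ordinary PL inequality, yet projected gradient descent on $[-\pi,\pi]\times[1,2]$ never leaves the non-optimal corner $(-\pi,1)$.

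**Assumption 5.2 (Noise).** Let $p\in(1,2]$, $\tau\ge1$ and $\sigma\ge0$. An $\mathcal F_t$-measurable query $z_t$ receives the answer

$$
G_t=F(z_t)+M_{t+1}+U_t(z_t)-U_{t+1}(z_t).
$$

Here $(M_t)$ is a martingale difference sequence, $U_t$ is an $\mathcal F_t$-measurable $\tau$-Lipschitz random map, and

$$
\mathbb E[\|M_{t+1}\|^p\mid\mathcal F_t]^{1/p}\le\tau(\sigma+\mathcal E(z_t)),\qquad \|U_t(z)\|\le\tau(\sigma+\mathcal E(z)).
$$

We also require $\|\nabla_\theta R\|\le\sigma$ on $\mathcal Z^*$.

The last condition is automatic if $\Theta=\mathbb R^{d'}$. If $\mathcal Z^*$ is bounded, it holds after enlarging $\sigma$. The unbiased oracle in the proofs of [1] is the case $U_t=0$, $p=2$.

Markovian noise is covered as follows. Suppose the samples are $F(z_t,\xi_t)$, where $\xi_{t+1}\sim P_{z_t}(\xi_t,\cdot)$. Let $\hat F_z$ solve the Poisson equation $\hat F_z-P_z\hat F_z=F(z,\cdot)-F(z)$. The decomposition then holds with

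$$
U_t(z)=\hat F_z(\xi_t),\qquad M_{t+1}=\hat F_{z_t}(\xi_{t+1})-P_{z_t}\hat F_{z_t}(\xi_t),
$$

and our bounds are the usual regularity conditions on $\hat F$ [18]. Heavy-tailed martingale noise may be added to $M_{t+1}$.

**Assumption 5.3 (Error bound).** The set $\mathcal A^*$ is nonempty. For some $\rho>0$,

$$
\|v\|\ge\rho\operatorname{dist}(\alpha,\mathcal A^*)\qquad\text{for all }\alpha\in\mathcal A,\ v\in H(\alpha)+N_{\mathcal A}(\alpha).
$$

**Assumption 5.4 (Limited instability).** There are $\ell,\beta\ge0$ such that, for all $\alpha,\alpha'\in\mathcal A$, $\alpha^*\in\mathcal A^*$ and $v\in H(\alpha)+N_{\mathcal A}(\alpha)$,

$$
\langle H(\alpha)-H(\alpha'),\alpha-\alpha'\rangle\ge-\ell\|\alpha-\alpha'\|^2, \tag{2}
$$

$$
\langle v,\alpha-\alpha^*\rangle\ge-\beta\|v\|^2. \tag{3}
$$

Inequality (2) always holds with $\ell=3L^2/\mu$, by Lemma A.1. Inequality (3) is the weak Minty condition.

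### 5.2 Stability Comparison

**Proposition 5.5.** Let Assumption 5.1 hold.

1. Condition (S) implies Assumptions 5.3 and 5.4 with $\beta=0$.
2. If the root is unique, Assumption 5.3 and (2) imply (3) with $\beta=\ell/\rho^2$.
3. Let $h(\alpha,\theta)=(Q-\lambda I)\alpha$ on $\mathbb R^2$, where $Q$ is a quarter turn. For every $\lambda\ge0$, Assumptions 5.3 and 5.4 hold with $\beta\ell<1$. Nevertheless, each noiseless step of plain TTSA from $\alpha\ne0$ increases the distance to the root.

Define the *instability index*

$$
\chi=\min\{\beta\ell,\ \ell/\rho\}.
$$

By part 2, a problem with a unique root and $\chi<1$ admits constants with $\beta\ell<1$.

### 5.3 Convergence Analysis

**Theorem 5.6 (Dimension-free convergence).** Let Assumptions 5.1–5.4 hold with $\beta\ell<1$. Choose $\nu>\ell$ with $\beta\nu<1$, and set

$$
c_\omega=\frac1{32\nu}\left(\frac{(\nu-\ell)(1-\beta\nu)\rho}{\rho+\nu}\right)^2.
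$$

There is a constant $K$, depending only on $L,\mu,\rho,\ell,\beta,\nu,\tau,p$, with the following property. Let $a\in(0,1]$, $\eta_t=c_\eta(t+t_0)^{-a}$ and $\gamma_t=c_\gamma(t+t_0)^{-1}$, where

$$
c_\gamma\ge K,\qquad \gamma_0\le\eta_0/K,\qquad \eta_0\le1/K. \tag{4}
$$

Then Algorithm 1 satisfies, for every $T\ge0$,

$$
\|\mathcal E(z_T)\|_p\le K\left(\frac{t_0}{T+t_0}\,\mathcal E_0+(\sigma+\mathcal E_0)\,\eta_T^{1-1/p}\right). \tag{5}
$$

If $ap>1$, then also $\mathcal E(z_t)\to0$ almost surely. Under (S), both conclusions hold for $\nu=c_\omega=0$ as well, with $K$ depending only on $L,\mu,\rho,\tau,p$.

The choice $a=1$, $c_\gamma=K$, $c_\eta=K^2$, $t_0=K^3$ satisfies (4) and gives

$$
\|\mathcal E(z_T)\|_p=O\big(T^{-(1-1/p)}\big),\qquad\text{so}\qquad \mathbb E\,\mathcal E(z_T)^2=O(1/T)\ \text{ when }p=2.
$$

For fixed $p$, the proof gives $K$ polynomial in $L$, $\nu$, $\tau$, $1/\mu$, $1/\rho$, $1/(\nu-\ell)$ and $1/(1-\beta\nu)$.

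*Remark.* For $a<1$, condition (4) holds whenever $c_\gamma\ge K$ and $t_0$ is large. Some lower bound on $c_\gamma$ is necessary, since the noiseless field $h=\rho\alpha$ gives $\alpha_T\asymp T^{-\rho c_\gamma}$ under plain TTSA with small steps. When $\Theta=\mathbb R^{d'}$, we have $\|\nabla_\theta R\|\le L\mathcal E$. Hence (5) also controls the squared gradient norm used in the PL theorem of [1], now at the last iterate and at rate $O(T^{-a})$.

**Theorem 5.7 (Convergence without a directional condition).** Let Assumptions 5.1 and 5.2 hold, and let Assumption 5.3 hold for $v=H(\alpha)$. There is a constant $K$, depending only on $L,\mu,\rho,\tau,p$, such that the following holds for Algorithm 2 with the parameters of Appendix B.3. After $T\ge1$ queries, its most recent iterate $\hat z_T$ satisfies

$$
\|\mathcal E(\hat z_T)\|_p\le K^d(\sigma+\mathcal E_0)\,T^{-(1-1/p)}.
$$

The lower-level dimension $d'$ does not enter this bound.

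**Theorem 5.8 (Lower bounds).** Fix $\mu,\rho\in(0,L]$, $\ell\in[0,L]$ and $\beta\ge0$. Consider any randomized method that makes $T\ge1$ queries and returns $\hat\alpha$. In each part below there is an unconstrained instance with a unique root and $z_0=0$ that satisfies Assumptions 5.1–5.4 with these constants and has the stated properties.

1. The instance satisfies (S), has $d=1$, i.i.d. noise and $\mathcal E_0\le\sigma/\rho$, and
$$
\mathbb E|\hat\alpha-\alpha^*|\ge\frac{\sigma}{8\rho}\,T^{-(1-1/p)}.
$$
2. If $\chi\ge1$ and $d>T$, the instance is noiseless, has $\mathcal E_0=1$, and
$$
\mathbb E\|\hat\alpha-\alpha^*\|\ge1-T/d.
$$
3. If $\chi>1$, put $\varepsilon=(\chi-1)/(\chi+1)$. Whenever $T+1\le\frac14e^{d\varepsilon^2/8}$, the instance is noiseless, has $\mathcal E_0=1$, and
$$
\mathbb E\|\hat\alpha-\alpha^*\|\ge1/3.
$$
This holds even if each query reveals the germ of $F$ at the query point, and hence all of its derivatives there.

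*Implication.* On these classes of problems with a unique root, a dimension-free Jacobian-free rate exists **if and only if $\chi<1$**. When one exists, Algorithm 1 attains the optimal order in $T$. For $\chi>1$, the best constant multiplying $(\sigma+\mathcal E_0)T^{-(1-1/p)}$ is $e^{\Theta(d)}$, with or without Jacobians.

## 6 Conclusion and Future Work

An error bound suffices for the optimal statistical rate in RF-BO, even with a nonconvex PL lower level, constraints, and dependent heavy-tailed noise. Stability of the upper level governs the dependence on dimension, with a threshold at $\chi=1$.

The results are theoretical, and we report no experiments. The algorithms need bounds on the problem constants, and we have not optimized the polynomial dependence on them. At $\chi=1$, the number of queries needed for constant accuracy lies between $\Omega(d)$ and $e^{O(d)}$. We have not determined its order.

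## Appendix A. Theoretical Setup

Put $\kappa=L/\mu$ and $\Lambda=3\kappa L$. Positive constants $c,C,C_i$ depend only on the parameters listed in the theorem being proved. In particular, they do not depend on the dimensions, $\sigma$, $z_0$, $T$ or the step sizes. The value of $C$ may change between lines.

### A.1 Geometry of the Lower Level

Define

$$
\psi(\alpha,\theta)=\min_{y\in\Theta}\Big(\Delta(\alpha,y)/L+\|y-\theta\|^2\Big)^{1/2}.
$$

**Lemma A.1.** Under Assumption 5.1, the following hold.

(a) $S(\alpha)\ne\emptyset$ and $\Delta(\alpha,\theta)\ge\frac\mu2\operatorname{dist}(\theta,S(\alpha))^2$. Thus every $g$ in (1) satisfies $\|g\|\ge\mu\operatorname{dist}(\theta,S(\alpha))$.

(b) $S$ is $2\kappa$-Lipschitz in Hausdorff distance, and $H$ is $\Lambda$-Lipschitz.

(c) $\psi$ is $1$-Lipschitz in $\theta$ and $\sqrt{2\kappa}$-Lipschitz in $\alpha$. Also, $\psi\le\operatorname{dist}(\theta,S(\alpha))\le\sqrt{3\kappa}\,\psi$.

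(d) If $0<\eta\le1/(2L)$ and $\theta^+=\Pi_\Theta[\theta-\eta\nabla_\theta R(\alpha,\theta)]$, then $\psi(\alpha,\theta^+)\le(1-\mu\eta/6)\,\psi(\alpha,\theta)$.

*Proof.* (a) Fix $0<\lambda<\sqrt{\mu/2}$. Let $y$ minimize the coercive function $\sqrt{\Delta(\alpha,\cdot)}+\lambda\|\cdot-\theta\|$ on $\Theta$. If $\Delta(\alpha,y)>0$, optimality gives an element of $\nabla_\theta R(\alpha,y)+N_\Theta(y)$ of norm at most $2\lambda\sqrt{\Delta(\alpha,y)}$. This contradicts (1). So $y\in S(\alpha)$ and $\lambda\|y-\theta\|\le\sqrt{\Delta(\alpha,\theta)}$. Let $\lambda\uparrow\sqrt{\mu/2}$.

(b) Let $y'\in S(\alpha')$ be nearest to $y\in\Theta$. Integrating gradients along the segment and using (a),

$$
\begin{aligned}
\Delta(\alpha',y)-\Delta(\alpha,y)
&\le[R(\alpha',y)-R(\alpha',y')]-[R(\alpha,y)-R(\alpha,y')]\\
&\le L\|\alpha-\alpha'\|\sqrt{2\Delta(\alpha',y)/\mu}.
\end{aligned}
$$

If the left side is positive, divide by $\sqrt{\Delta(\alpha',y)}+\sqrt{\Delta(\alpha,y)}$. By symmetry, $\sqrt{\Delta(\cdot,y)/L}$ is $\sqrt{2\kappa}$-Lipschitz. For $y\in S(\alpha)$, part (a) now gives $\operatorname{dist}(y,S(\alpha'))\le2\kappa\|\alpha-\alpha'\|$. Hence $H$ has Lipschitz constant at most $L(1+2\kappa)\le\Lambda$.

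(c) The Lipschitz bounds hold for each $y$ in the definition of $\psi$, so they hold for the minimum. Taking $y\in S(\alpha)$ gives $\psi\le\operatorname{dist}(\theta,S(\alpha))$. For a minimizing $y$, part (a) and Cauchy–Schwarz give

$$
\operatorname{dist}(\theta,S(\alpha))\le\|\theta-y\|+\sqrt{2\kappa}\sqrt{\Delta(\alpha,y)/L}\le\sqrt{3\kappa}\,\psi.
$$

(d) Let $y$ attain $\psi(\alpha,\theta)$. Optimality gives $2L(\theta-y)\in\nabla_\theta R(\alpha,y)+N_\Theta(y)$. By (1), it follows that $\psi(\alpha,\theta)^2\le3\kappa\|\theta-y\|^2$. The same inclusion gives

$$
y=\Pi_\Theta[y-\eta\nabla_\theta R(\alpha,y)+2L\eta(\theta-y)].
$$

Since projection is non-expansive, $\|\theta^+-y\|\le(1-2L\eta+L\eta)\|\theta-y\|$. Therefore

$$
\psi(\alpha,\theta^+)^2\le\psi(\alpha,\theta)^2-L\eta\|\theta-y\|^2\le(1-\mu\eta/3)\,\psi(\alpha,\theta)^2.\qquad\blacksquare
$$

**Lemma A.2.** Under the assumptions of Theorem 5.7, $\mathcal E$ is $C$-Lipschitz and $\|F(z)\|\le\sigma+C\mathcal E(z)$. There is also a constant $A=A(L,\mu,\rho)\ge1$ with

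$$
\operatorname{res}(z)/A\le\mathcal E(z)\le A\operatorname{res}(z).
$$

*Proof.* Lemma A.1(b) shows that $\mathcal E$ is Lipschitz and that $\operatorname{dist}(z,\mathcal Z^*)\le(1+2\kappa)\mathcal E(z)$. On $\mathcal Z^*$ we have $\|F\|\le\sigma$ and $\operatorname{res}=0$. Both functions are Lipschitz, which gives their upper bounds.

For the remaining inequality, let $\theta'=\Pi_\Theta[\theta-\nabla_\theta R(z)]$. Then

$$
\theta-\theta'+\nabla_\theta R(\alpha,\theta')-\nabla_\theta R(\alpha,\theta)\in\nabla_\theta R(\alpha,\theta')+N_\Theta(\theta').
$$

By Lemma A.1(a), $\operatorname{dist}(\theta,S(\alpha))\le(1+(1+L)/\mu)\|\theta-\theta'\|$. Finally,

$$
\rho\operatorname{dist}(\alpha,\mathcal A^*)\le\|H(\alpha)\|\le\|h(z)\|+L\operatorname{dist}(\theta,S(\alpha)).\qquad\blacksquare
$$

### A.2 Geometry of the Upper Level

**Lemma A.3.** In either setting of Theorem 5.6, there is a $C$-Lipschitz function $W\ge0$ on $\mathcal A\times\mathcal A$ such that

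$$
\operatorname{dist}(\alpha,\mathcal A^*)+\nu\|\alpha-\omega\|\le CW(\alpha,\omega),\qquad W(\alpha,\alpha)\le C\operatorname{dist}(\alpha,\mathcal A^*). \tag{6}
$$

Moreover, for $0<\gamma\le c$ we have $c_\omega\gamma\le1$, and the exact step

$$
\alpha^+=\Pi_{\mathcal A}[\alpha-\gamma(H(\alpha)+\nu(\alpha-\omega))],\qquad \omega^+=\omega+c_\omega\gamma(\alpha-\omega)
$$

satisfies $W(\alpha^+,\omega^+)\le(1-c\gamma)W(\alpha,\omega)$.

*Proof.* Under (S) with $\nu=c_\omega=0$, take $W=\|\alpha-\alpha^*\|$. Then $(W^+)^2\le(1-2\rho\gamma+\Lambda^2\gamma^2)W^2$, which proves the claim.

In the anchored case, put

$$
m=\nu-\ell,\qquad s=1-\beta\nu,\qquad q=\frac\rho{\rho+\nu},\qquad b=\frac{ms^2q^2}{4\nu}.
$$

Then $c_\omega=mb/8$. Let $\gamma\le m/(\Lambda+\nu)^2$, which implies $c_\omega\gamma\le s\le1$.

**Step 1: The resolvent.** The field $H(\cdot)+\nu(\cdot-\omega)$ is $m$-strongly monotone and $(\Lambda+\nu)$-Lipschitz. Hence $\alpha\mapsto\alpha^+$ is a contraction with factor $1-m\gamma/2$. Its fixed point $J=J(\omega)$ is characterized by

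$$
v:=\nu(\omega-J)\in H(J)+N_{\mathcal A}(J).
$$

Subtract two such inclusions and use (2) and the monotonicity of the normal cone. This gives $m\|J(\omega)-J(\omega')\|\le\nu\|\omega-\omega'\|$.

**Step 2: The direction of the anchor.** The set $\mathcal A^*$ is closed, so there is a root $\alpha^*$ nearest to $\omega$. Write

$$
w=\operatorname{dist}(\omega,\mathcal A^*),\qquad r=\|\omega-J\|,\qquad u=\|\alpha-J\|.
$$

By (3),

$$
\langle\omega-J,\omega-\alpha^*\rangle=r^2+\nu^{-1}\langle v,J-\alpha^*\rangle\ge sr^2.
$$

Assumption 5.3 at $J$ gives $w\le r+\nu r/\rho$. Together these imply $qw\le r\le w/s$.

Define $W=w+bu$. It is Lipschitz by Step 1. The bounds (6) follow from $\operatorname{dist}(\alpha,\mathcal A^*)\le u+r+w$, from $\|\alpha-\omega\|\le u+r$, and from $u=r$ when $\alpha=\omega$.

**Step 3: Contraction.** Since $c_\omega\gamma\le s$, Step 2 gives

$$
\|\omega-c_\omega\gamma(\omega-J)-\alpha^*\|^2\le w^2-c_\omega\gamma sr^2\le(1-c_\omega\gamma sq^2)w^2.
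$$

The point $\omega^+$ is at distance $c_\omega\gamma u$ from $\omega-c_\omega\gamma(\omega-J)$. Using also Step 1, the updated quantities satisfy

$$
w^+\le\Big(1-\frac{c_\omega\gamma sq^2}2\Big)w+c_\omega\gamma u,\qquad
u^+\le\Big(1-\frac{m\gamma}2\Big)u+\frac\nu m\,c_\omega\gamma\Big(u+\frac ws\Big).
$$

Our choices give $b\nu/(ms)=sq^2/4$, $c_\omega/b=m/8$ and $c_\omega\nu/m\le m/32$. Therefore

$$
W^+\le(1-c_\omega\gamma sq^2/4)\,w+(1-m\gamma/4)\,bu.\qquad\blacksquare
$$

### A.3 A Moment Inequality

Let $\phi(x)=\|x\|^p$. In every dimension,

$$
\|\nabla\phi(x)-\nabla\phi(y)\|\le8\|x-y\|^{p-1},\qquad \phi(x+y)\le\phi(x)+\langle\nabla\phi(x),y\rangle+8\|y\|^p. \tag{7}
$$

To check the first inequality, assume $\|x\|\ge\|y\|$. If $\|x-y\|\ge\|x\|/2$, the left side is at most $2p\|x\|^{p-1}\le8\|x-y\|^{p-1}$. Otherwise the segment from $x$ to $y$ stays at distance at least $\|x-y\|$ from the origin, and there $\|\nabla^2\phi\|\le p\|x-y\|^{p-2}$. The second inequality follows from the first by integration.

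## Appendix B. Complete Proofs

### B.1 Proof of Proposition 5.5 (Stability Comparison)

Every $v\in H(\alpha)+N_{\mathcal A}(\alpha)$ satisfies $\langle v,\alpha-\alpha^*\rangle\ge\langle H(\alpha),\alpha-\alpha^*\rangle$.

1. Under (S) the root is unique and $\langle v,\alpha-\alpha^*\rangle\ge\rho\|\alpha-\alpha^*\|^2$. This gives (3) with $\beta=0$, and gives the error bound by Cauchy–Schwarz. Inequality (2) holds with $\ell=\Lambda$.
2. We have $\langle v,\alpha-\alpha^*\rangle\ge-\ell\|\alpha-\alpha^*\|^2\ge-(\ell/\rho^2)\|v\|^2$.
3. Here $\|H(\alpha)\|^2=(1+\lambda^2)\|\alpha\|^2$ and $\langle H(\alpha),\alpha\rangle=-\lambda\|\alpha\|^2$. Take $\rho=\sqrt{1+\lambda^2}$, $\ell=\lambda$ and $\beta=\lambda/(1+\lambda^2)$. A plain step multiplies $\|\alpha\|^2$ by $(1+\lambda\gamma)^2+\gamma^2>1$. $\blacksquare$

### B.2 Proof of Theorem 5.6 (Dimension-Free Convergence)

**Goal:** Construct a feasible auxiliary sequence that stays close to the iterates and obeys deterministic contraction inequalities.

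We impose finitely many lower bounds on $K$, starting with $K\ge3$. By (4), for all $t$,

$$
\frac K{t+t_0}\le\gamma_t\le\frac{\eta_t}K\le\frac1{K^2}. \tag{8}
$$

Call a nonnegative sequence *slow* if $B_{t+1}\ge(1-\frac1{t+t_0})B_t$ for all $t$. Nonnegative combinations of the powers $(t+t_0)^{-j}$, $j\in[0,1]$, are slow.

**Step 1: The auxiliary sequence.** Let $x$ stand for either $\alpha$ or $\theta$, and let $\lambda_t$ be the corresponding step size, $\gamma_t$ or $\eta_t$. Write the update as

$$
x_{t+1}=\Pi[x_t-\lambda_t(f_t+\zeta_t)].
$$

Here $\zeta_t$ is the corresponding block of $G_t-F(z_t)$, and

$$
f_t^\alpha=h(z_t)+\nu(\alpha_t-\omega_t),\qquad f_t^\theta=\nabla_\theta R(z_t).
$$

Define

$$
\bar x_0=x_0,\qquad D_t=x_t-\bar x_t,\qquad \bar x_{t+1}=\Pi[\bar x_t-\lambda_t(f_t-D_t)].
$$

The drift $f_t$ cancels when the two projections are compared. Both $x_t$ and $\bar x_t$ are feasible, so non-expansiveness gives

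$$
\|D_{t+1}\|\le\|D_t-\lambda_t(D_t+\zeta_t)\|,\qquad
\|D_{t+1}-D_t\|\le\lambda_t\big(2\|f_t\|+\|\zeta_t\|+\|D_t\|\big). \tag{9}
$$

Put

$$
\delta_t=\|D_t^\alpha\|+\|D_t^\theta\|,\qquad W_t=W(\bar\alpha_t,\omega_t),\qquad \psi_t=\psi(\bar\alpha_t,\bar\theta_t),\qquad X_t=W_t+\psi_t+\delta_t.
$$

Lemmas A.1–A.3 give

$$
\mathcal E(z_t)\le CX_t,\qquad \|f_t\|\le\sigma+CX_t,\qquad X_0\le C\mathcal E_0. \tag{10}
$$

**Step 2: Pathwise recursions.** By Lipschitz continuity and Lemma A.1(c),

$$
\|f_t^\alpha-D_t^\alpha-H(\bar\alpha_t)-\nu(\bar\alpha_t-\omega_t)\|\le C(\psi_t+\delta_t),
$$

$$
\|f_t^\theta-D_t^\theta-\nabla_\theta R(\bar\alpha_t,\bar\theta_t)\|\le C\delta_t.
$$

Also, $\omega_{t+1}=\omega_t+c_\omega\gamma_t(\bar\alpha_t-\omega_t)+c_\omega\gamma_tD_t^\alpha$. Thus $(\bar\alpha_{t+1},\omega_{t+1})$ lies within $C\gamma_t(\psi_t+\delta_t)$ of the exact step of Lemma A.3 from $(\bar\alpha_t,\omega_t)$.

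By (6) and $\|H(\alpha)\|\le\Lambda\operatorname{dist}(\alpha,\mathcal A^*)$, we also have $\|\bar\alpha_{t+1}-\bar\alpha_t\|\le C\gamma_tX_t$. Lemma A.1(c,d) then gives

$$
\psi_{t+1}\le(1-\mu\eta_t/6)\psi_t+C\eta_t\delta_t+C\gamma_tX_t.
$$

For large $K$, inequality (8) lets us absorb the term $C\gamma_t\psi_t$. We can therefore fix $c_0\in(0,1/2]$ and $C_1\ge1$, independent of $K$, such that

$$
\begin{aligned}
W_{t+1}&\le(1-2c_0\gamma_t)W_t+C_1\gamma_t(\psi_t+\delta_t),\\
\psi_{t+1}&\le(1-2c_0\eta_t)\psi_t+C_1\gamma_tW_t+C_1\eta_t\delta_t.
\end{aligned}\tag{11}
$$

By Minkowski's inequality, the $L^p$ norms of $W_t,\psi_t,\delta_t$ satisfy (11) too.

**Step 3: A comparison principle.** Put $A_1=2C_1/c_0$ and $A_2=C_1(A_1+1)/c_0$. Require $K\ge\max\{A_2,1/c_0\}$. Suppose that nonnegative numbers satisfy (11), that $B_t$ is slow, that $W_0,\psi_0\le B_0$, and that $\delta_t\le B_t$ for $t\le T$. We claim that

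$$
\psi_t\le A_1B_t,\qquad W_t\le A_2B_t\qquad(t\le T). \tag{12}
$$

This holds at $t=0$. If it holds at $t$, then (11) and $A_2\gamma_t\le\eta_t$ give

$$
W_{t+1}\le(1-c_0\gamma_t)A_2B_t,\qquad \psi_{t+1}\le(1-c_0\eta_t)A_1B_t.
$$

Since $c_0\eta_t\ge c_0\gamma_t\ge1/(t+t_0)$ and $B_t$ is slow, the claim holds at $t+1$.

**Step 4: The noise.** Fix $T$ and put $\Sigma=\sigma+\max_{t\le T}\|X_t\|_p$. This is finite by induction, because the drift and the noise bounds grow at most linearly. We prove that

$$
\|\delta_t\|_p\le C\,\Sigma\,\eta_t^{1-1/p}\qquad(t\le T). \tag{13}
$$

Work in one block, and restrict $M_t$ and $U_t$ to that block. Define

$$
g_t=\nabla\phi(D_t),\qquad V_t=U_t(z_t),\qquad Q_t=U_{t+1}(z_t)-\frac{\lambda_{t+1}}{\lambda_t}V_{t+1}.
$$

By (10) and Assumption 5.2, the $L^p$ norms of $f_t,\zeta_t,D_t,V_t$ are at most $C\Sigma$ for $t\le T$. Moreover,

$$
\|Q_t\|\le\tau\|z_{t+1}-z_t\|+\|V_{t+1}\|/(t+t_0).
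$$

Using (8) and (9), we obtain for $t<T$

$$
\|D_{t+1}-D_t\|_p\le C\Sigma\lambda_t,\qquad \|Q_t\|_p\le C\Sigma\eta_t. \tag{14}
$$

Introduce the corrected potential $Y_t=\phi(D_t)-\lambda_t\langle g_t,V_t\rangle$. Young's inequality states that $pu^{p-1}v\le(p-1)u^p+v^p$ for $u,v\ge0$. With $u=\|D_t\|$ and $v=2\lambda_t\|V_t\|$, it gives

$$
|Y_t-\phi(D_t)|\le\tfrac12\phi(D_t)+2\lambda_t^p\|V_t\|^p. \tag{15}
$$

By (7) and (9),

$$
\phi(D_{t+1})\le(1-p\lambda_t)\phi(D_t)-\lambda_t\langle g_t,\zeta_t\rangle+8\lambda_t^p\|D_t+\zeta_t\|^p.
$$

Substituting $\zeta_t=M_{t+1}+V_t-U_{t+1}(z_t)$ yields

$$
\begin{aligned}
Y_{t+1}\le{}&Y_t-p\lambda_t\phi(D_t)-\lambda_t\langle g_t,M_{t+1}\rangle+8\lambda_t^p\|D_t+\zeta_t\|^p\\
&+\lambda_t\langle g_t,Q_t\rangle+\lambda_{t+1}\langle g_t-g_{t+1},V_{t+1}\rangle.
\end{aligned}
$$

Young's inequality also gives $\langle g_t,Q_t\rangle\le(p-1)\phi(D_t)+\|Q_t\|^p$. Applying (7) to the last term, we arrive at

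$$
Y_{t+1}\le Y_t-\lambda_t\phi(D_t)-\lambda_t\langle g_t,M_{t+1}\rangle+e_t, \tag{16}
$$

where

$$
e_t=8\lambda_t^p\|D_t+\zeta_t\|^p+\lambda_t\|Q_t\|^p+8\lambda_t\|D_{t+1}-D_t\|^{p-1}\|V_{t+1}\|.
$$

Hölder's inequality and (14) show that $\mathbb Ee_t\le C\Sigma^p\lambda_t\eta_t^{p-1}$. The martingale term in (16) is integrable by Hölder's inequality, and it has mean zero. By (15), $\phi(D_t)\ge\frac23Y_t-\frac43\lambda_t^p\|V_t\|^p$. Hence

$$
\mathbb EY_{t+1}\le(1-\tfrac23\lambda_t)\,\mathbb EY_t+C_2\Sigma^p\lambda_t\eta_t^{p-1},\qquad Y_0=0.
$$

The sequence $\eta_t^{p-1}$ is slow and $\lambda_t/3\ge1/(t+t_0)$. Induction therefore gives $\mathbb EY_t\le3C_2\Sigma^p\eta_t^{p-1}$. Finally, (15) gives

$$
\phi(D_t)\le2Y_t+4\lambda_t^p\|V_t\|^p. \tag{17}
$$

Taking expectations in both blocks proves (13).

**Step 5: The rate.** Apply (12) to the $L^p$ norms, with the slow sequence

$$
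B_t=C\Big(\frac{t_0}{t+t_0}\mathcal E_0+\Sigma\,\eta_t^{1-1/p}\Big).
$$

Its hypotheses follow from (10) and (13). Thus

$$
\|X_t\|_p\le C_3\Big(\frac{t_0}{t+t_0}\mathcal E_0+\Sigma\,\eta_t^{1-1/p}\Big)\qquad(t\le T).
$$

Require $K\ge(2C_3)^{p/(p-1)}$. Maximizing over $t$ then gives $\Sigma\le\sigma+C_3\mathcal E_0+\Sigma/2$. So $\Sigma\le2(\sigma+C_3\mathcal E_0)$, uniformly in $T$. Substituting this bound and using (10) proves (5).

**Step 6: Almost sure convergence.** If $ap>1$, then $\sum_t\eta_t^p<\infty$. Both $\sum_te_t$ and $\sum_t\lambda_t^p\|V_t\|^p$ therefore have finite expectation. By (13) and (15), $\mathbb E|Y_t|\to0$.

By (16), $Y_t-\sum_{j<t}e_j$ is a supermartingale, and it is bounded in $L^1$. Hence $Y_t$ converges almost surely, and its limit must be zero. Inequality (17) gives $\delta_t\to0$ almost surely.

On a path where $\delta_t\to0$, set

$$
B_0=X_0,\qquad B_{t+1}=\max\Big\{\delta_{t+1},\Big(1-\frac1{t+t_0}\Big)B_t\Big\}.
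$$

This sequence is slow. It tends to zero because $\sum_t1/(t+t_0)=\infty$. Applying (12) pathwise gives $X_t\to0$, and hence $\mathcal E(z_t)\to0$. $\blacksquare$

### B.3 Proof of Theorem 5.7 (Convergence Without a Directional Condition)

**Goal:** Show that each epoch reduces the error by a constant factor, up to sampling error.

Take $A$ from Lemma A.2. Let $\mathcal N$ be an $\varepsilon$-net of the unit ball with $|\mathcal N|\le(3/\varepsilon)^d$, where $\varepsilon\le1$ is chosen below. The lower-level runs use $\eta_t=K_1^2/(t+K_1^3)$, where $K_1$ is the constant of Theorem 5.6 under (S). Write $E_k=\|\mathcal E(z^k)\|_p$ and $s_n=n^{-(1-1/p)}$. Constants $C$ do not depend on $\varepsilon$ or $n_0$.

**Step 1: Estimating the residual.** Suppose that $z$ is determined before a batch of $n$ queries at $z$. The terms $U_t(z)$ telescope. By (7), the martingale terms satisfy $\mathbb E\|\sum M_t\|^p\le8\sum\mathbb E\|M_t\|^p$. Therefore

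$$
\|\operatorname{res}_n(z)-\operatorname{res}(z)\|_p\le Cs_n(\sigma+\|\mathcal E(z)\|_p). \tag{18}
$$

In particular, $\|\varrho\|_p\le C(E_k+s_n\sigma)$.

**Step 2: Solving the lower levels.** A frozen run is an instance of Theorem 5.6 with $\mathcal A=\{\alpha_x\}$ and $h\equiv0$, for which (S) is trivial. By Lemma A.2, Assumption 5.2 holds for this instance with $\sigma$ replaced by $C(\sigma+\operatorname{dist}(\alpha_x,\mathcal A^*))$. Also, $\mathcal E(\alpha_x,\theta^k)\le\mathcal E(z^k)+C\varrho$.

Apply (5) conditionally on the past and take $L^p$ norms. This gives

$$
\|\operatorname{dist}(\theta_x,S(\alpha_x))\|_p\le Cs_n(\sigma+E_k).
$$

Hence $\|\mathcal E(z_x)\|_p\le C(\sigma+E_k)$. By (18), each candidate's residual is estimated with $L^p$ error at most $Cs_n(\sigma+E_k)$.

**Step 3: Selecting a candidate.** Put $\xi=A|\operatorname{res}_n(z^k)-\operatorname{res}(z^k)|$. By Lemma A.2, some root lies within $\varrho+\xi$ of $\alpha^k$. The net property and non-expansiveness give

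$$
\min_x\operatorname{dist}(\alpha_x,\mathcal A^*)\le\varepsilon\varrho+\xi.
$$

The selection rule and Lemma A.2 give

$$
\mathcal E(z^{k+1})\le A^2\min_x\mathcal E(z_x)+2A\max_x|\operatorname{res}_n(z_x)-\operatorname{res}(z_x)|.
$$

Bound the largest lower-level error and the largest estimation error by their sums over $x$. Steps 1 and 2 then yield, for some $C_4\ge1$,

$$
E_{k+1}\le C_4\varepsilon E_k+C_4|\mathcal N|\,s_n(\sigma+E_k).
$$

**Step 4: Counting queries.** Choose $\varepsilon=1/(8C_4)$ and $n_0=\lceil(8C_4|\mathcal N|)^{p/(p-1)}\rceil$. Then

$$
E_{k+1}\le\tfrac14E_k+\tfrac18\sigma\,2^{-k(1-1/p)}.
$$

Induction gives $E_k\le(\sigma+\mathcal E_0)2^{-k(1-1/p)}$.

Epoch $k$ uses $(2|\mathcal N|+1)2^kn_0$ queries. If $z^k$ is the most recent iterate after $T$ queries, then $T<2^{k+1}(2|\mathcal N|+1)n_0$. Since $(2|\mathcal N|+1)n_0\le C^d$, the theorem follows. $\blacksquare$

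### B.4 Proof of Theorem 5.8 (Lower Bounds)

**Goal:** Bound the error from below on average over a random instance. Some fixed instance then satisfies the same bound.

We condition on the internal randomness of the method, so that it becomes a deterministic rule on histories. All instances have $d'=1$, $R=\frac\mu2\theta^2$, exact lower-level gradients, and $h(\alpha,\theta)=H(\alpha)$.

**Part 1.** Put $\pi=1/(2T)$ and choose a uniform sign $\varsigma$. Let the i.i.d. variables $Z_t$ equal $\varsigma\frac\sigma2\pi^{-1/p}$ with probability $\pi$, and zero otherwise. Answer with $G_t^\alpha=\rho\alpha_t-Z_t$. For either sign, the noise has $L^p$ norm at most $2\|Z_t\|_p=\sigma$, and (S) holds with

$$
\alpha^*=\varsigma\,\frac\sigma{2\rho}\,\pi^{1-1/p}.
$$

With probability at least $1/2$, all $T$ samples vanish. On this event the output is independent of $\varsigma$. The average error is therefore at least $|\alpha^*|/2\ge\frac\sigma{8\rho}T^{-(1-1/p)}$.

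**A criterion for parts 2 and 3.** Suppose that $H$ is $\ell$-Lipschitz, that $H(\alpha^*)=0$, and that

$$
\|H(\alpha)\|\ge(\ell/\chi)\|\alpha-\alpha^*\|\quad\text{for all }\alpha. \tag{19}
$$

Since $\ell/\chi=\max\{1/\beta,\rho\}$, Cauchy–Schwarz shows that Assumptions 5.3 and 5.4 hold.

**Part 2.** Let $Q$ be Haar distributed on the orthogonal group, and put $H(\alpha)=\ell(Q\alpha-e_1)$. Then $\alpha^*=Q^\top e_1$ has norm one, and (19) holds because $\chi\ge1$.

A query reveals one product with $Q$. By orthogonalizing the queries and replacing redundant ones, we may assume that the method observes $y_i=Qx_i$ for orthonormal, adaptively chosen $x_1,\dots,x_T$.

By invariance of Haar measure, given the first $j$ pairs, $Q$ restricts to a uniformly random isometry from $\{x_1,\dots,x_j\}^\perp$ to $\{y_1,\dots,y_j\}^\perp$. So $y_{j+1}$ is uniform on the unit sphere of the latter space. It follows that the projection $P$ onto $\operatorname{span}(y_1,\dots,y_T)$ satisfies $\mathbb E\|Pe_1\|^2=T/d$.

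Given all the observations, $Q^\top Pe_1$ is known. The remaining part $Q^\top(I-P)e_1$ of the root has a symmetric distribution and norm $\|(I-P)e_1\|$. The inequality $\|u-v\|+\|u+v\|\ge2\|v\|$ now gives

$$
\mathbb E\|\hat\alpha-\alpha^*\|\ge\mathbb E\|(I-P)e_1\|\ge\mathbb E\|(I-P)e_1\|^2=1-T/d.
$$

**Part 3.** Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$. Define

$$
\varphi_0(\alpha)=\sqrt{1+\|\alpha\|^2},\qquad
\varphi_u(\alpha)=\operatorname{median}\big\{(1-\varepsilon)\|\alpha-u\|,\ \varphi_0(\alpha),\ (1+\varepsilon)\|\alpha-u\|\big\}.
$$

Put $H_u=\frac\ell{1+\varepsilon}\varphi_ue_1$ and $H_0=\frac\ell{1+\varepsilon}\varphi_0e_1$. A median of $(1+\varepsilon)$-Lipschitz functions is $(1+\varepsilon)$-Lipschitz, so $H_u$ is $\ell$-Lipschitz. Its only root is $u$. It satisfies (19) because $(1+\varepsilon)/(1-\varepsilon)=\chi$.

For a fixed $\alpha$, the vector $b=2\alpha/(1+\|\alpha\|^2)$ has norm at most one, and

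$$
\|\alpha-u\|^2=\varphi_0(\alpha)^2\,(1-\langle b,u\rangle).
$$

Call $\alpha$ *uninformative* if $|\langle b,u\rangle|\le\varepsilon/2$. By Hoeffding's inequality, a fixed point fails to be uninformative with probability at most $2e^{-d\varepsilon^2/8}$.

For $0<\varepsilon<1$ we have

$$
(1-\varepsilon)^2(1+\varepsilon/2)<1<(1+\varepsilon)^2(1-\varepsilon/2).
$$

At an uninformative point, $\varphi_0$ therefore lies strictly between the other two arguments of the median. Hence $H_u=H_0$ in a neighborhood of that point. Such a point also satisfies $\|\alpha-u\|^2\ge1/2$.

Run the method with answers from $H_0$. Its $T$ queries and its output do not depend on $u$. By a union bound, all $T+1$ points are uninformative with probability at least $1/2$. On this event, induction over the queries shows that the run on $H_u$ sees the same germs and returns the same output. Consequently,

$$
\mathbb E\|\hat\alpha-u\|\ge\frac1{2\sqrt2}>\frac13.\qquad\blacksquare
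$$
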